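# A short averaging proof of strong convergence of an inertial viscosity method for two nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ram, Kumar and Singh proved that, under conditions on its parameters, an inertial viscosity method converges strongly to a common fixed point of two nonexpansive mappings on a closed affine subset of a real Hilbert space, provided that such a point exists. We give a short, self-contained proof of their theorem. A single inequality bounds the squared error by a linear function of a weighted mean of the iterates, and the same inequality leads to the fact that the weak cluster points of these means are common fixed points. Neither asymptotic regularity nor the demiclosedness principle is used. The proof also weakens one hypothesis: the successive differences of the mixing parameters need only tend to zero, instead of tending to zero faster than the viscosity parameters. An example shows that the weakened hypothesis cannot be omitted.

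**Keywords:** Viscosity approximation; inertial method; nonexpansive mappings; ergodic means; variational inequality; strong convergence

**2020 Mathematics Subject Classifications:** 47H09; 47H10; 47J25; 49J40

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $E\subset\mathcal H$ is nonempty, closed and convex. We write $Fix(R)$ for the fixed point set of a mapping $R:E\to\mathcal H$. The variational inequality problem (VIP) for $A:E\to\mathcal H$ asks for a point of

$$\Omega_A=\{\mu^*\in E:\langle A\mu^*,\mu-\mu^*\rangle\ge0\ \text{ for all }\mu\in E\}.$$

When $A$ is inverse strongly monotone, $\Omega_A$ is the fixed point set of a nonexpansive mapping. A pair of such VIPs is therefore a common fixed point problem.

For one nonexpansive mapping $R:E\to E$, the basic strongly convergent scheme is

$$\mu_{j+1}=\varsigma_j\Theta(\mu_j)+(1-\varsigma_j)R(\mu_j).$$

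Halpern [6] and Wittmann [14] studied it for constant $\Theta$, and Moudafi [7] and Xu [16] for a contraction $\Theta$. Sahu [10] considered the two-step variant

$$\mu_{j+1}=\varrho_jR(\mu_j)+(1-\varrho_j)R\big(\varsigma_ju+(1-\varsigma_j)\mu_j\big),$$

and Qin et al. [8] treated two mappings $S$ and $R$ by means of

$$\mu_{j+1}=\varsigma_ju+(1-\varsigma_j)\big(\varrho_jS(\mu_j)+(1-\varrho_j)R(\mu_j)\big).$$

In 2025, Ram, Kumar and Singh [9] combined these schemes with an inertial step (Algorithm 1 below) and proved strong convergence [9, Theorem 3.1].

Their proof follows the route of Wittmann and Xu. After showing that the iterates are bounded, it sets up a separate recursion to obtain asymptotic regularity, $\|\mu_{j+1}-\mu_j\|\to0$. It deduces that both fixed point residuals vanish, applies the demiclosedness principle, and ends with a recursion for the squared error. Both recursions are solved by Xu's lemma [15].

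Asymptotic regularity also enters the Banach limit proof of Shioji and Takahashi [12] for Halpern's iteration. It remains central in recent work: Chen [4] gives a short derivation of a rate for it, and Dumitru and Leuştean [5] derive convergence from it. For averaged operators, no condition on the variation of the parameters is needed [13]. However, $\varrho S+(1-\varrho)R$ need not be averaged, and Example 4.2 shows that some such condition is needed here.

**Question 1.1.** Can [9, Theorem 3.1] be proved directly from the recursion for the squared error, without first proving asymptotic regularity?

We show that it can. Summing that recursion bounds the error by a *linear* function of a weighted mean of the iterates. It is therefore enough to locate the weak cluster points of the means, and a telescoping sum does this.

The telescoping argument is not ours. It comes from Baillon's nonlinear ergodic theorem [1] and its extension to general weights by Brézis and Browder [3]. Shimizu and Takahashi [11] used ergodic means to obtain strong convergence by building them into the algorithm. Here the algorithm is unchanged, and the means appear only in the proof, with weights supplied by the error recursion itself. We have not found this use of them in the literature.

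Section 2 contains two elementary lemmas. Section 3 proves the theorem and applies it to a pair of VIPs. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

A mapping $T:E\to\mathcal H$ is a *$\kappa$-contraction* if $\kappa\in[0,1)$ and $\|Tx-Ty\|\le\kappa\|x-y\|$ for all $x,y\in E$. It is *nonexpansive* if this inequality holds with $\kappa=1$. It is *$\alpha$-inverse strongly monotone* ($\alpha$-ISM), where $\alpha>0$, if $\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2$ for all $x,y\in E$.

We use Banach's contraction principle and three textbook facts [2]. Bounded sequences in $\mathcal H$ have weakly convergent subsequences. Closed convex sets are weakly closed. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and for $p\in C$,

$$p=P_C(x)\iff\langle x-p,y-p\rangle\le0\quad\text{for all }y\in C.\tag{1}$$

The first lemma is the well-known description of a fixed point set by half-spaces.

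**Lemma 2.1.** *Let $T:E\to\mathcal H$ be nonexpansive. For $z\in E$, the function*

$$h_{T,z}(y)=\|y-Tz\|^2-\|y-z\|^2$$

*is continuous and affine on $\mathcal H$, and $Fix(T)=\{y\in E:h_{T,z}(y)\le0\text{ for all }z\in E\}$.*

*Proof.* The terms $\|y\|^2$ cancel, so $h_{T,z}$ is continuous and affine. If $Ty=y$, then $\|y-Tz\|\le\|y-z\|$. For the converse, take $z=y$. ∎

The second lemma collects elementary properties of weighted means. Part (iii) is the summation that underlies Xu's lemma [15].

**Lemma 2.2.** *Let $\delta_j\in(0,1)$ satisfy $\delta_j\to0$, $\sum_j\delta_j=\infty$ and $\delta_{j+1}/\delta_j\to1$. Put*

$$\pi_j=\prod_{i=1}^{j-1}\frac1{1-\delta_i},\qquad w_j=\pi_{j+1}-\pi_j=\delta_j\pi_{j+1},\qquad M_n(x_j)=\frac{\sum_{j=1}^nw_jx_j}{\sum_{j=1}^nw_j}.$$

*The following hold for real sequences as $n\to\infty$.*

*(i) If $t_j\to0$, then $M_n(t_j)\to0$.*

*(ii) If $\{c_j\}$ is bounded, then $M_n(c_{j+1}-c_j)\to0$.*

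*(iii) If $s_j\ge0$ and $s_{j+1}\le(1-\delta_j)s_j+\delta_jt_j$ for all $j$, then $s_{n+1}\le M_n(t_j)+o(1)$.*

*Proof.* Since $w_j\ge\delta_j$, the denominator $W_n=\pi_{n+1}-1$ tends to infinity, which gives (i). With $w_0=0$, summation by parts gives

$$M_n(c_{j+1}-c_j)=\frac{w_n}{W_n}\,c_{n+1}+M_n\Big(\Big(\frac{w_{j-1}}{w_j}-1\Big)c_j\Big).$$

Here $w_n/W_n=\delta_n(1+1/W_n)\to0$ and $w_{j-1}/w_j=(1-\delta_j)\delta_{j-1}/\delta_j\to1$, so (ii) follows from (i). In (iii), multiply by $\pi_{j+1}$ to get $\pi_{j+1}s_{j+1}-\pi_js_j\le w_jt_j$. Summing gives $W_ns_{n+1}\le s_1+W_nM_n(t_j)$. ∎

## 3. Main results

**Algorithm 1** ([9]). Given $\mu_0,\mu_1\in E$, compute for $j\ge1$

$$\begin{cases}\nu_j=\mu_j+\theta_j(\mu_j-\mu_{j-1}),\\ \omega_j=\varsigma_j\Theta(\nu_j)+(1-\varsigma_j)\nu_j,\\ \mu_{j+1}=\varrho_jS(\nu_j)+(1-\varrho_j)R(\omega_j).\end{cases}\tag{2}$$

We impose the following conditions:

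- **(C1)** $\varsigma_j\in(0,1)$, $\varsigma_j\to0$, $\sum_j\varsigma_j=\infty$ and $\varsigma_j/\varsigma_{j+1}\to1$;
- **(C2)** $0<a\le\varrho_j\le b<1$ and $\varrho_{j+1}-\varrho_j\to0$;
- **(C3)** $\theta_j\ge0$ and $\theta_j\|\mu_j-\mu_{j-1}\|/\varsigma_j\to0$.

The hypotheses of [9] are these together with $|\varrho_{j+1}-\varrho_j|/\varsigma_j\to0$ and $\sup_j\theta_j<1$. The next theorem therefore contains [9, Theorem 3.1].

**Theorem 3.1.** *Let $E$ be a nonempty closed affine subset of $\mathcal H$. Let $R,S:E\to\mathcal H$ be nonexpansive with $\Gamma=Fix(S)\cap Fix(R)\ne\emptyset$, and let $\Theta:E\to E$ be a $\kappa$-contraction. Let $\{\mu_j\}\subset E$ be generated by Algorithm 1 under (C1)–(C3). Then $\{\mu_j\}$ converges strongly to the unique $\Upsilon\in\Gamma$ such that*

$$\langle(I-\Theta)\Upsilon,\mu-\Upsilon\rangle\ge0\quad\text{for all }\mu\in\Gamma.\tag{3}$$

The inclusion $\{\mu_j\}\subset E$ only says that the algorithm is defined. It is automatic when $R$ and $S$ map $E$ into itself, as they do in the algorithm of [9].

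*Proof.* By Lemma 2.1, $\Gamma$ is closed and convex. The contraction $P_\Gamma\Theta$ has exactly one fixed point $\Upsilon\in\Gamma$, and by (1) this is the unique solution of (3). The scheme (2) is invariant under a change of origin, so we may assume that $\Upsilon=0$. Put

$$v=\frac{\Theta(0)}{1-\kappa},\qquad\delta_j=(1-\kappa)(1-\varrho_j)\varsigma_j.$$

Then $S(0)=R(0)=0$, and (3) says that $\langle v,y\rangle\le0$ for all $y\in\Gamma$. By (C1) and (C2), Lemma 2.2 applies to $\{\delta_j\}$. By (C2) and (C3), $\|\nu_j-\mu_j\|=o(\delta_j)$.

*Step 1: the basic inequality.* Since $\Theta$ is a $\kappa$-contraction,

$$\|\omega_j-\varsigma_j\Theta(0)\|\le\big(1-(1-\kappa)\varsigma_j\big)\|\nu_j\|.\tag{4}$$

Hence, for some constant $K$,

$$\|\mu_{j+1}\|\le\varrho_j\|\nu_j\|+(1-\varrho_j)\|\omega_j\|\le(1-\delta_j)\|\nu_j\|+\delta_j\|v\|\le(1-\delta_j)\|\mu_j\|+\delta_jK.$$

By induction, $\|\mu_j\|\le\max\{\|\mu_1\|,K\}$. It follows that $\nu_j$, $\Theta(\nu_j)$, $\omega_j$ and $d_j:=\|S(\nu_j)-R(\omega_j)\|$ are bounded, and that $\omega_j-\mu_j\to0$.

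Now use (4) in the inequality $\|\omega_j\|^2\le\|\omega_j-\varsigma_j\Theta(0)\|^2+2\varsigma_j\langle\Theta(0),\omega_j\rangle$. This gives

$$\begin{aligned}\|\mu_{j+1}\|^2+\varrho_j(1-\varrho_j)d_j^2&=\varrho_j\|S(\nu_j)\|^2+(1-\varrho_j)\|R(\omega_j)\|^2\\&\le(1-\delta_j)\|\nu_j\|^2+2\delta_j\langle v,\omega_j\rangle\\&=(1-\delta_j)\|\mu_j\|^2+\delta_j\big(2\langle v,\mu_j\rangle+o(1)\big).\end{aligned}\tag{5}$$

*Step 2: every weak cluster point of the means $y_n=M_n(\mu_j)\in E$ lies in $\Gamma$.* By (5),

$$a(1-b)d_j^2\le\|\mu_j\|^2-\|\mu_{j+1}\|^2+o(1).$$

The Cauchy–Schwarz inequality and Lemma 2.2(i), (ii) give $M_n(d_j)^2\le M_n(d_j^2)\to0$.

Fix $z\in E$ and $T\in\{S,R\}$. The point $\mu_{j+1}$ is within distance $d_j$ of both $S(\nu_j)$ and $R(\omega_j)$, so

$$\|\mu_{j+1}-Tz\|\le\|\mu_j-z\|+d_j+o(1).$$

Square this and put $c_j=\|\mu_j-Tz\|^2$. For some constant $L$, we obtain

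$$h_{T,z}(\mu_j)\le c_j-c_{j+1}+Ld_j+o(1).$$

Since $h_{T,z}$ is affine, applying $M_n$ and Lemma 2.2(i), (ii) gives $\limsup_nh_{T,z}(y_n)\le0$. Every weak cluster point $y$ of $\{y_n\}$ therefore lies in $E$ and satisfies $h_{T,z}(y)\le0$. As $z$ and $T$ were arbitrary, Lemma 2.1 gives $y\in\Gamma$.

*Step 3: convergence.* By (5) and Lemma 2.2(iii), (i),

$$\|\mu_{n+1}\|^2\le2\langle v,y_n\rangle+o(1).$$

Since $\{y_n\}$ is bounded, $\limsup_n\langle v,y_n\rangle=\langle v,y\rangle$ for some weak cluster point $y$. By Step 2, $y\in\Gamma$, so $\langle v,y\rangle\le0$. Hence $\mu_n\to0=\Upsilon$. ∎

**Corollary 3.2.** *If $\theta_j=0$ for all $j$, then Theorem 3.1 holds for every nonempty closed convex set $E$. If, in addition, $\Theta\equiv u\in E$, then the limit is $P_\Gamma(u)$.*

*Proof.* We needed $E$ to be affine only to ensure that $\nu_j\in E$, and now $\nu_j=\mu_j$. The last assertion follows from (1) and (3). ∎

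**Remark 3.3.** Step 1 consists of the usual estimates for viscosity methods. The saving comes after it. Equation numbers in the following list are those of [9].

- The recursion for $\|\mu_{j+1}-\mu_j\|$ in (20)–(24) is not needed.
- The residual limits (30)–(33) and the demiclosedness principle are replaced by the averaging in Step 2.
- The two applications of Xu's lemma are replaced by one summation.

The recursion for $\|\mu_{j+1}-\mu_j\|$ is the only place where [9] uses $|\varrho_{j+1}-\varrho_j|=o(\varsigma_j)$. This is why the weaker condition (C2) suffices here.

### 3.1. Common solutions of variational inequality problems

As in [9, Theorem 3.5], the result applies to a pair of VIPs.

**Theorem 3.4.** *Let $E$ be a nonempty closed affine subset of $\mathcal H$ and $\Theta:E\to E$ a contraction. Let $A,B:E\to\mathcal H$ be $\alpha$-ISM and $\beta$-ISM, respectively, with $\Omega=\Omega_A\cap\Omega_B\neq\emptyset$. Choose $\gamma_1\in(0,2\alpha)$ and $\gamma_2\in(0,2\beta)$, and put*

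$$S=P_E(I-\gamma_1A),\qquad R=P_E(I-\gamma_2B).$$

*Under (C1)–(C3), the sequence generated by Algorithm 1 converges strongly to the unique $\mu^*\in\Omega$ such that $\langle(I-\Theta)\mu^*,\mu-\mu^*\rangle\ge0$ for all $\mu\in\Omega$.*

*Proof.* For $x,y\in E$,

$$\|(I-\gamma_1A)x-(I-\gamma_1A)y\|^2\le\|x-y\|^2-\gamma_1(2\alpha-\gamma_1)\|Ax-Ay\|^2.$$

Thus $S:E\to E$ is nonexpansive, and $Fix(S)=\Omega_A$ by (1). Likewise $R$ is nonexpansive and $Fix(R)=\Omega_B$. Apply Theorem 3.1. ∎

## 4. Examples

The first example shows that (C2) is strictly weaker than the corresponding hypothesis of [9]. The second shows that $\varrho_{j+1}-\varrho_j\to0$ cannot be deleted from (C2).

**Example 4.1.** Take

$$\theta_j=0,\qquad\varsigma_j=\frac1{j+1},\qquad\varrho_j=\frac12+\frac{(-1)^j}{4\sqrt j}.$$

Then (C1)–(C3) hold, whereas $|\varrho_{j+1}-\varrho_j|/\varsigma_j\ge\sqrt j/4\to\infty$.

**Example 4.2.** Let $E=\mathcal H=\mathbb R$, $S=R=-I$, $\Theta\equiv1$, $\theta_j=0$ and $\mu_0=\mu_1=0$. Then $\Gamma=\{0\}$. For $k\ge1$, put

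$$\varrho_{2k-1}=\frac34,\qquad\varrho_{2k}=\frac14,\qquad\varsigma_{2k-1}=\frac4{4k+1},\qquad\varsigma_{2k}=\frac1{k+1}.$$

Every hypothesis of Theorem 3.1 holds except $\varrho_{j+1}-\varrho_j\to0$. The scheme (2) becomes $\mu_{j+1}=-(1-\delta_j)\mu_j-\delta_j$, with $\delta_{2k-1}=1/(4k+1)$ and $\delta_{2k}=3/(4k+4)$. By induction,

$$\mu_{2k-1}=-\frac{k-1}{2k}\to-\frac12,\qquad\mu_{2k}=\frac{2k-3}{4k+1}\to\frac12.$$

Hence $\{\mu_j\}$ does not converge.

## 5. Conclusion

The convergence theorem of Ram, Kumar and Singh follows from the single inequality (5), averaged with the weights that it determines. The proof needs neither asymptotic regularity nor the demiclosedness principle. With the other hypotheses unchanged, it allows $|\varrho_{j+1}-\varrho_j|=o(\varsigma_j)$ to be replaced by $\varrho_{j+1}-\varrho_j\to0$, a condition that cannot be omitted.

## References

[1] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A-B 280 (1975), pp. A1511–A1514.

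[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[3] H. Brézis and F.E. Browder, *Nonlinear ergodic theorems*, Bull. Amer. Math. Soc. 82(6) (1976), pp. 959–961.

[4] Z. Chen, *A unifying view of anchoring via operator-side Tikhonov regularization*, preprint (2026), arXiv:2605.30905.

[5] N. Dumitru and L. Leuştean, *Rates of metastability for a generalization of the Halpern iteration*, preprint (2026), arXiv:2611.27798.

[6] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967), pp. 957–961.

[7] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. 241(1) (2000), pp. 46–55.

[8] X. Qin, S.Y. Cho, and H. Zhou, *Common fixed points of a pair of nonexpansive mappings with applications to convex feasibility problems*, Glasgow Math. J. 52 (2010), pp. 241–252.

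[9] M. Ram, M. Kumar, and V.K. Singh, *An inertial iterative method for common solution of a pair of variational inequality problems*, Int. J. Comput. Math. (2025), doi:10.1080/00207160.2025.2572736.

[10] D.R. Sahu, *Application of the S-iteration process to constrained minimization problems and split feasibility problems*, Fixed Point Theory 12(1) (2011), pp. 187–204.

[11] T. Shimizu and W. Takahashi, *Strong convergence to common fixed points of families of nonexpansive mappings*, J. Math. Anal. Appl. 211 (1997), pp. 71–83.

[12] N. Shioji and W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc. 125 (1997), pp. 3641–3645.

[13] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc. 135 (2007), pp. 99–106.

[14] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math. 58 (1992), pp. 486–491.

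[15] H.K. Xu, *An iterative approach to quadratic optimization*, J. Optim. Theory Appl. 116(3) (2003), pp. 659–678.

[16] H.K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl. 298 (2004), pp. 279–291.
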